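# A Local-Peer Approach to Learning with Instance-Dependent Label Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under instance-dependent label noise, a wrong label can be the most likely one on much of the feature space. We show that the Bayes optimal classifier can still be learned from one noisy label per example, without anchor points, clean data or estimated noise rates. We assume that the noise varies smoothly and that labels remain positively associated with the truth; for two classes the latter means $e_+(x)+e_-(x)\le 1-h$. For two classes and Lipschitz noise, we characterize identifiability on every metric probability space and bound the minimax error from both sides by one modulus. For any number of classes, we give a convex loss whose minimizer is the Bayes optimal classifier: peer loss with a perturbed copy of the example as its peer, plus a consistency term. For Gaussian features, VC dimension $V$ and noise gradients of $L^p$-norm $L\ge h$, it attains the dimension-free error $(L/h)(V/nh^2)^{1-1/p}$, which is optimal up to logarithmic factors. Gaussian halfspaces are learned in time $d^{\widetilde O(L^2/h^2)}\widetilde O(1/\epsilon)$, and a statistical query lower bound nearly matches the exponent.

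## 1. Introduction

Peer loss [20] tolerates unknown class-dependent noise whenever $e_++e_-<1$, so one class may be mislabeled more often than not. Zhu, Liu and Liu [31] sought the same guarantee for instance-dependent noise (IDN). They obtained it by subtracting covariance terms from peer loss. Those terms are defined through the Bayes optimal labels, which are the object to be learned. Without them, or with an imperfect proxy, their bounds retain an error proportional to the variation of the noise rates.

Consider an annotator who reports the correct class with probability $0.05$ and otherwise follows a smooth but biased predictor. A perfect fit to the noisy labels mostly reproduces that predictor. Yet the noisy class probabilities *jump* at the true class boundary and nowhere else. We show how to use this jump in high dimension, without estimating either the probabilities or the noise. Our contributions are the following.

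1. For two classes and Lipschitz noise, we determine exactly when two classifiers can be distinguished, under any feature distribution. The same quantity controls the minimax error from above and below (Theorem 2).
2. We introduce *local peer loss* for $K$ classes. Its excess noisy risk bounds the error against the Bayes optimal labels, with no covariance oracle (Theorems 3 and 4).
3. For Gaussian features, we find the optimal rate jointly in sample size, VC dimension, signal strength and smoothness. A bound on the $p$-th moment of the noise gradient gives uniform consistency exactly when $p>1$ (Theorem 5). Polynomial sample bounds also hold for unknown smooth feature distributions (Corollary 1).
4. We give a convex training procedure for general decision regions. For halfspaces, we give an algorithm whose exponent is nearly optimal among statistical query algorithms (Theorems 6 and 7).

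### 1.1. Related Works

**Noise that preserves the Bayes rule.** Most guarantees for IDN require the correct label to remain the most likely one [2, 21, 22], or use bounds on the noise rates to distill reliable examples [5]. We assume neither.

**Estimating the transition matrix.** Without assumptions linking different instances, three informative labels per instance are needed to identify the matrix [19]. Other approaches use neighbors that share a true label [32], parts and anchor points [28], or distilled labels [29]. Smoothness of the matrix serves as a regularizer in [4]. To our knowledge, it has not been shown to suffice for learning in high dimension.

**Jumps and consistency.** Locating a discontinuity against a smooth background is classical in change-point analysis, image analysis and threshold regression [18, 23, 30]. Our identification principle comes from that literature, which works in fixed dimension. Convex relaxation through total variation is used for segmentation in [3]. Consistency under augmentation is applied to noisy labels in [10], and [27] analyzes it under an expansion assumption, starting from mostly correct pseudolabels. We combine it with a local peer term, which removes the need for mostly correct labels.

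## 2. Preliminaries

We observe $n\ge2$ independent copies of $(X,\widetilde Y)$. The feature $X$ has law $\mathcal D_X$ on a complete separable metric space $(\mathcal X,\mathrm{dist})$. The unobserved Bayes optimal label is $Y^*=f^*(X)\in[K]$.

**Noise transition matrix.** Following [31], let $T_{ij}(x)=\mathbb P(\widetilde Y=j\mid Y^*=i,X=x)$, with rows $T_i(x)$. The noisy posterior is $m(x)=T_{f^*(x)}(x)$. Only one row is active at each $x$. Our assumptions mean that the rows extend to all of $\mathcal X$ with the stated properties.

**Informative noise.** Throughout, for some $h\in(0,1]$, all $x$, all $j\neq i$ and all $a\ne i$,
$$T_{ii}(x)-T_{ji}(x)\ \ge\ h+\max\{0,\ T_{ia}(x)-T_{ja}(x)\}.\tag{1}$$
In words, changing the true class to $i$ raises the probability of label $i$ more than that of any other label. Condition (1) holds if the annotator is correct with probability $w(x)\ge h$ and otherwise draws from an arbitrary distribution depending on $x$. This is the pointwise form of the multi-class model in [20, 31]. It also holds if all flip rates are at most $(1-h)/3$.

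For two classes we use labels $\{0,1\}$, write $\alpha=1-e_+$ and $\beta=e_-$, and let $m(x)=\mathbb P(\widetilde Y=1\mid x)$. Then $m=\alpha$ on class $1$ and $m=\beta$ on class $0$. Condition (1) becomes $\alpha-\beta=1-e_+-e_-\ge h$.

**Smooth noise.** The noise is *$L$-Lipschitz* if every entry of $T$ is. On $\mathbb R^d$, it is *$(p,L)$-smooth* if $T$ is locally Lipschitz and $\sum_{i,j}\|\nabla T_{ij}\|_{L^p(\mathcal D_X)}\le L$.

**Other notations.** A classifier maps $\mathcal X$ to the probability simplex, and label $i$ is identified with the vertex $\mathbf e_i$. For vectors, $|z|=\frac12\|z\|_1$ and $\|z\|$ is the Euclidean norm. Put $\ell(q,y)=1-q_y$ and $\pi_0=1-\max_i\mathbb P(Y^*=i)$. The letters $c,C$ denote positive absolute constants. Functions are Borel, and classes satisfy the usual measurability conditions.

**Goal.** We want $\mathrm{err}(f)=\mathbb E\,\ell(f(X),Y^*)$ to be small. The learner knows $h$ and the smoothness bounds, but not $T$.

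## 3. Insufficiency of Pointwise Statistics

### 3.1. Peer Loss with Smooth IDN

Call a method *pointwise* if its population-level prediction at $x$ depends only on $x$, $m(x)$ and the marginal laws of $X$ and $\widetilde Y$. This includes unrestricted minimization of any per-example loss, with or without an independent peer term.

**Theorem 1 (Pointwise methods).** *Let $X\sim\mathcal N(0,1)$, $h\le1/4$ and $L\ge h$. There are two binary problems with $L$-Lipschitz noise such that every pointwise method has error at least $(1-h/L)/2$ on one of them.*

See Appendix B.1 for the proof. A covariance correction built from such a method inherits the problem. With proxy labels $\hat y$, the estimator of [31] cancels $\ell(f(x),\tilde y)$ and leaves $\sum_j\hat T_{\hat y j}\ell(f(x),j)$ minus the peer term. Its unrestricted population minimizer depends on $x$ only through $\hat y$.

### 3.2. What the Noisy Labels Determine

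For $f,f':\mathcal X\to\{0,1\}$, define
$$\mathrm{sep}_L(f,f')=\inf_{u\ L\text{-Lipschitz}}\mathbb P\Big(\tfrac h2\big(f(X)-f'(X)\big)\ne u(X)\Big).$$
This is the mass on which smooth noise cannot absorb the difference between the two classifiers. For a class $\mathcal F$, let
$$\omega_L(t)=\sup\{\mathbb P(f(X)\ne f'(X)):\ f,f'\in\mathcal F,\ \mathrm{sep}_L(f,f')<t\}.$$
Let $\mathcal R_n$ be the minimax expected error over $f^*\in\mathcal F$ and all $L$-Lipschitz noise satisfying (1), with $\mathcal D_X$ known.

**Theorem 2 (Characterization).** *Let $K=2$ and $h\le1/8$, and let $\mathcal D_X$ be arbitrary.*

*(a) Two classifiers $f,f'$ can generate the same noisy distribution if and only if $\frac h2(f-f')$ equals an $L$-Lipschitz function almost surely.*

*(b) If $\mathcal F$ has VC dimension $V\ge1$, then for every $\eta\in(0,1]$,*
$$\frac14\,\omega_L\Big(\frac1{64nh^2}\Big)\ \le\ \mathcal R_n\ \le\ \omega_{(1+\eta)L}\Big(\frac{CV\log n}{\eta^2nh^2}\Big)+\frac3n .$$

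The proof is in Appendix B.2. A continuous function with finitely many values is constant on a connected set. So if $\mathcal D_X$ has connected support and both classes occur, $f^*$ is identifiable for every finite $L$. In contrast, a wide gap between the classes can destroy identifiability.

The upper bound uses a separate test for each pair of classifiers. Each test compares average labels at nearby points. We next turn such comparisons into a single loss.

## 4. Learning with Local Peers

### 4.1. Separating the Jump from the Noise

Given $X$, draw a *local peer* $X'$ by an augmentation, independently of $\widetilde Y$. The peer needs no label. Define
$$\ell_{\rm LP}(f;x,x',\tilde y)=\ell(f(x),\tilde y)-\ell(f(x'),\tilde y)+\tfrac h2\,|f(x)-f(x')|,\tag{2}$$
and let $R(f)=\mathbb E\,\ell_{\rm LP}$. This loss is convex in $f$. If $X'$ is an independent copy of $X$, the first two terms have the expectation of ordinary peer loss.

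Two quantities describe an augmentation.

**Expansion.** Let $X^\circ$ be an independent copy of $X$. The augmentation is *$N$-expanding* if, for all bounded real $g$,
$$\mathbb E|g(X)-g(X^\circ)|\le N\,\mathbb E|g(X)-g(X')|.\tag{3}$$

**Drift.** Let $\mu$ be the law of $(X,X')$, and let $\bar\mu$ be the average of the laws of $(X,X')$ and $(X',X)$. Write $d\mu/d\bar\mu=1+r$. Then $r$ is antisymmetric, and $r=0$ for a reversible augmentation. Put
$$\zeta(x,x')=\max_i\|T_i(x)-T_i(x')\|_1+2|r(x,x')|,\qquad \delta=\mathbb E\big(\zeta(X,X')/h-\tfrac12\big)_+ .$$
Changes below $h/2$ contribute nothing to $\delta$, however far they accumulate across the space.

The key fact is that, in the absence of drift, the true labels are optimal on every pair separately.

**Lemma 1 (Optimality on a pair).** *Fix $x$ and $i,j\in[K]$. Put $z^*=\mathbf e_i-\mathbf e_j$ and $c_0(z)=h|z|-\langle T_i(x)-T_j(x),z\rangle$. For every difference $z$ of two probability vectors,*
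$$c_0(z)-c_0(z^*)\ge h|z-z^*|.$$

Write $\partial f=f(X)-f(X')$ and $\mathrm{dis}(f)=\mathbb E|\partial f-\partial f^*|$.

**Theorem 3 (Robustness of local peer loss).** *For every augmentation and every classifier $f$,*
$$R(f)-R(f^*)\ \ge\ \tfrac h4\,\mathrm{dis}(f)-h\delta.\tag{4}$$
*If the augmentation is $N$-expanding and $\pi_0>0$, then*
$$\mathrm{err}(f)\ \le\ \frac N{\pi_0}\,\mathrm{dis}(f)\ \le\ \frac{4N}{\pi_0}\Big(\frac{R(f)-R(f^*)}h+\delta\Big).\tag{5}$$
*In particular, if also $\delta=0$, then $f^*$ minimizes $R$ and every minimizer equals $f^*$ almost surely.*

See Appendices A and B.3 for the proofs. The last statement is the guarantee that [31] obtains from exact covariance terms.

### 4.2. Optimal Rates

Let $\mathcal F\ni f^*$ be a class of $[K]$-valued classifiers with Natarajan dimension $V\ge1$. For $K=2$ this is the VC dimension. Let $\hat f$ minimize the empirical mean of (2) over $\mathcal F$, and set
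$$\nu=\frac{V\log(nK)}{nh^2}.$$

**Theorem 4 (Finite samples).** *With probability at least $1-1/n$, we have $\mathrm{dis}(\hat f)\le C(\delta+\nu)$. For an $N$-expanding augmentation, it follows that $\mathrm{err}(\hat f)\le CN(\delta+\nu)/\pi_0$.*

Smaller perturbations lower $\delta$ and raise $N$. For $X\sim\mathcal N(0,I_d)$, we balance the two with
$$X'=X\cos\frac{\pi}{2N}+Z\sin\frac{\pi}{2N},\qquad Z\sim\mathcal N(0,I_d).\tag{6}$$
The choice $N=1$ gives an independent peer.

**Theorem 5 (Minimax rate).** *Let $X\sim\mathcal N(0,I_d)$, and let the noise be $(p,L)$-smooth with $p\in[1,\infty]$.*

*(a) For a suitable $N$ in (6), with probability at least $1-1/n$,*
$$\mathrm{err}(\hat f)\le\frac C{\pi_0}\Big(\nu+\sqrt{\log n}\;\frac Lh\,\nu^{1-1/p}\Big).$$

*(b) Let $h\le1/4$, $L\ge h$, $V\le nh^2$ and $d\ge C\log n$. Put*
$$\varrho=\min\Big\{1,\ \frac Lh\Big(\frac V{nh^2}\Big)^{1-1/p}\Big\}.$$
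*There is a binary class of VC dimension $V$, whose members all have $\pi_0\ge1/4$, on which every learner has worst-case expected error at least $c\varrho/\log(2V/\varrho)$.*

The proofs are in Appendices B.4 and B.5. Up to logarithms, Lipschitz noise gives error $LV/(nh^3)$. A second-moment bound on the gradient gives $(L/h^2)\sqrt{V/n}$. A first-moment bound leaves a worst-case error that does not vanish with $n$. The dimension enters only through $V$, although $T$ is a nonparametric function of $d$ variables.

### 4.3. Implementations

**General decision regions.** Since (2) is convex, it can be minimized over polynomials by stochastic subgradient descent. Let $f^*_{\le k}$ be the Hermite expansion of $f^*$ truncated at degree $k$, and put $M=\binom{d+k}k$.

**Theorem 6 (Convex training).** *Let $X\sim\mathcal N(0,I_d)$, let the noise be $(2,L)$-smooth, and suppose $\mathbb E\|f^*-f^*_{\le k}\|_1\le\tau$. For every $N$, an algorithm running in time $\mathrm{poly}(n,d,K,M)$ returns a classifier with expected error at most*
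$$\frac C{\pi_0}\Big(\frac Nh\big(\tau+\sqrt{KM/n}\big)+\frac{L^2}{h^2N}\Big).$$

The indicator of a set with Gaussian surface area $\Gamma$ has Hermite weight $O(\Gamma/\sqrt k)$ above degree $k$ [17]. If every class region has surface area at most $\Gamma$, error $\epsilon$ is therefore reached in time $d^{\mathrm{poly}(K,\Gamma,L,1/h,1/\pi_0,1/\epsilon)}$ for $d\ge2$.

**Halfspaces.** For $f^*(x)=\mathbb 1\{v\cdot x>0\}$ with $\|v\|=1$, we can remove $\epsilon$ from the exponent. After slight smoothing, the gradient of $m$ is large only near the jump, and there it points along $v$. Put $\Lambda=L/h\ge1$.

> **Algorithm 1: Finding the direction of the jump**
>
> 1. Set $\sigma=1/(500\Lambda)$, $\rho=\sqrt{1-\sigma^2}$ and $k=\lceil C\Lambda^2\log(2\Lambda/h)\rceil$.
> 2. Estimate the Hermite coefficients of $m$ up to degree $k$ by sample means. Let $\hat m_j$ be the estimated part of degree $j$.
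> 3. Form $\hat G=\sum_{j=1}^k\rho^{j-1}\nabla\hat m_j$.
> 4. Draw Gaussian points $x$, and keep those with $\|\hat G(x)\|\ge100L$.
> 5. Return the average of $\hat G(x)/\|\hat G(x)\|$ over the kept points.

We repeat Algorithm 1 in shrinking bands around the current boundary, using the Gaussian rejection sampling of [9].

A statistical query (SQ) algorithm [14] accesses the data through expectations of $[-1,1]$-valued functions, each answered within a tolerance $\tau$.

**Theorem 7 (Complexity for halfspaces).** *Let $X\sim\mathcal N(0,I_d)$ with $d\ge2$. Let $f^*$ be a homogeneous halfspace, and let the noise be $L$-Lipschitz.*

*(a) Error $\epsilon$ is achievable with probability $0.9$ in time $d^{O(\Lambda^2\log(2\Lambda/h))}\,\widetilde O(1/\epsilon)$.*

*(b) Let $h\le c$ and $k=\lfloor c\Lambda^2\rfloor\ge1$. Suppose an SQ algorithm makes $Q$ queries and, on every such problem, reaches error below $1/2$ with probability $2/3$. Then $Q/\tau^2\ge\frac1{10}(d/k)^{k/2}$.*

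See Appendices B.6 and B.7 for the proofs.

### 4.4. Learning with Imperfect Peers

The augmentation (6) uses knowledge of $\mathcal D_X$. Without it, we can use $X'=X+\sigma Z$, which is only approximately reversible.

**Corollary 1 (Unknown feature distribution).** *Let $X$ have an unknown positive $C^1$ density $q$ on $\mathbb R^d$ with $\mathbb E\|\nabla\log q\|^2\le I$. Assume the Cheeger inequality $\mathbb E|g-\mathbb Eg|\le C_X\,\mathbb E\|\nabla g\|$ for bounded smooth $g$. Let the noise be $L$-Lipschitz, and put $B=KL\sqrt d+\sqrt I$. With $\sigma=h\sqrt\nu/(2B)$, with probability at least $1-1/n$,*
$$\mathrm{err}(\hat f)\le\frac C{\pi_0}\Big(\nu+\frac{C_XB}h\sqrt{\nu\log(nK)}\Big).$$

The proof is in Appendix C. The sample size is polynomial in all parameters, and neither $q$ nor $T$ is estimated.

## 5. Conclusions

The condition $e_++e_-<1$, with a uniform gap, remains sufficient under instance-dependent noise when the noise is smooth and the features are well connected. Local peers exploit this at the optimal rate for Gaussian features, up to logarithms.

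The results rely on a jump of the noisy posterior at the class boundary, which is also present in the class-dependent version of the Bayes-label model. They do not cover labels that become uninformative at the boundary. Theorems 2, 4 and 5 and Corollary 1 concern sample size only, and our running-time bounds assume Gaussian features. We have not evaluated the loss experimentally.

# Appendix

## A. Proof for Lemma 1

If $i=j$, then $z^*=0$ and $c_0(z)=h|z|$, so equality holds. Let $i\ne j$ and $s=T_i(x)-T_j(x)$. Applying (1) in both orders gives
$$s_i\ge h+\max(0,s_a)\quad(a\ne i),\qquad -s_j\ge h+\max(0,-s_b)\quad(b\ne j).$$
For $z=0$, we get $c_0(0)-c_0(z^*)=s_i-s_j-h\ge h=h|z^*|$. For $z=\mathbf e_a-\mathbf e_b$ with $a\ne b$,
$$c_0(z)-c_0(z^*)=(s_i-s_a)+(s_b-s_j)\ge h\big(\mathbb 1\{a\ne i\}+\mathbb 1\{b\ne j\}\big)\ge h|z-z^*|.$$
For general $z=q-q'$, let $(A,B)$ be a maximal coupling of $q$ and $q'$. Then $z=\mathbb E(\mathbf e_A-\mathbf e_B)$ and $|z|=\mathbb P(A\ne B)$. Hence $c_0(z)=\mathbb E\,c_0(\mathbf e_A-\mathbf e_B)$, and Jensen's inequality finishes the proof. ∎

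## B. Proofs for Theorems

The statistical lower bounds use two standard facts [26]. Bernoulli laws with means $a,b\in[\frac14,\frac34]$ have KL divergence at most $\frac{16}3(a-b)^2$. Laws with KL divergence at most $1/3$ have total variation distance below $1/2$.

### B.1. Proof for Theorem 1

In the first problem, take $f^*=\mathbb 1\{x>0\}$ and $\beta=(1-h)/2$. In the second, take $f^*=\mathbb 1\{x<0\}$ and
$$\beta=(1-h)/2+\max\{-h,\min\{h,Lx\}\}.$$
In both, let $\alpha=\beta+h$.

Both problems have $\mathbb Em=1/2$. On $|x|\ge h/L$, both have $m=\frac12+\frac h2\operatorname{sign}(x)$. A pointwise method therefore predicts identically on this set, where the true labels are opposite. The set has probability at least $1-h/L$, so the two errors sum to at least $1-h/L$. ∎

### B.2. Proof for Theorem 2

Put $g=f-f'$, and write $\partial a=a(x)-a(x')$ for any function $a$. A real Lipschitz function on a subset extends to $\mathcal X$ with the same constant [12].

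**A construction.** Let $u$ be $L$-Lipschitz. Clipping it to $[-h/2,h/2]$ preserves its Lipschitz constant and does not enlarge the set $\{u\ne hg/2\}$. Pair $f$ with $\beta=\frac12-u$ and $f'$ with $\beta=\frac12+u$, taking $\alpha=\beta+h$ in both cases. The two posteriors lie in $[\frac14,\frac34]$ and differ by $hg-2u$. This difference vanishes where $u=hg/2$ and is at most $2h$ in absolute value elsewhere.

**Two inequalities.** Suppose $\partial g>0$ at a pair $(x,x')$. Then $\partial f\ge0\ge\partial f'$. The Lipschitz property and $\alpha-\beta\ge h$ give
$$\begin{aligned}\partial m&\ge h\,\partial f-L\,\mathrm{dist}(x,x')&&\text{if } f^*=f,\\ \partial m&\le h\,\partial f'+L\,\mathrm{dist}(x,x')&&\text{if } f^*=f'.\end{aligned}\tag{7}$$

**Part (a).** The construction proves sufficiency. Conversely, suppose the two posteriors agree on a set of full measure. By (7), $h\,\partial g\le2L\,\mathrm{dist}$ for all pairs in that set. Thus $hg/2$ is $L$-Lipschitz there, and it extends to $\mathcal X$.

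**Part (b), lower bound.** If $\mathrm{sep}_L(f,f')<1/(64nh^2)$, the construction gives sample laws with KL divergence at most $n\cdot\frac{16}3\cdot4h^2/(64nh^2)=\frac13$. The errors of any fixed output against $f$ and $f'$ sum to at least $\mathbb P(f\ne f')$. So one of the two expected errors is at least $\mathbb P(f\ne f')/4$.

**Part (b), upper bound.** Let $L'=(1+\eta)L$, and suppose $\mathrm{sep}_{L'}(f,f')\ge t>0$. We build a test between $f$ and $f'$. Set
$$E=\{(x,x'):\ h\,\partial g>2L'\,\mathrm{dist}(x,x')\}.$$
We use Kellerer's duality theorem [15] for Borel sets. It states that the supremum of the mass of $E$, over couplings of $\mathcal D_X$ with itself, equals
$$\inf\{\mathcal D_X(A)+\mathcal D_X(A'):\ E\subseteq(A\times\mathcal X)\cup(\mathcal X\times A')\}.$$
For any such cover, $hg/2$ is $L'$-Lipschitz outside $A\cup A'$. The infimum is therefore at least $t$. Restricting a suitable coupling to $E$ gives a measure $\lambda$ of mass $b\ge t/2$, with marginals $\lambda_1,\lambda_2\le\mathcal D_X$.

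Let $\psi=d(\lambda_1-\lambda_2)/d\mathcal D_X$. Then
$$|\psi|\le1,\qquad \mathbb E\psi^2\le2b,\qquad \mathbb E[\widetilde Y\psi(X)]=\int\partial m\,d\lambda.$$
On $E$ we have $\partial g\ge1$, and so
$$\tfrac h2\partial g-L\,\mathrm{dist}\ \ge\ \frac{\eta h}{2(1+\eta)}\ \ge\ \frac{\eta h}4 .$$
Put $\theta=\frac h2\int(\partial f+\partial f')\,d\lambda$. By (7), the mean of $\widetilde Y\psi(X)$ is at least $\theta+\eta hb/4$ under $f$, and at most $\theta-\eta hb/4$ under $f'$. This holds for every admissible noise. By Bernstein's inequality, comparing the sample mean with $\theta$ errs with probability at most $2e^{-cn\eta^2h^2t}$.

By [11], $\mathcal F$ has an $n^{-2}$-net $\mathcal F_0\subseteq\mathcal F$ in $L^1(\mathcal D_X)$ with $\log|\mathcal F_0|\le CV\log n$. Replacing $f^*$ by its nearest net point $f_0$ changes the sample law by at most $1/n$ in total variation.

Take $t=CV\log n/(\eta^2nh^2)$. Run one test for each pair in $\mathcal F_0$ with $\mathrm{sep}_{L'}\ge t$, and output a classifier that loses no test, if one exists. With probability at least $1-1/n$, the classifier $f_0$ wins all its tests. The output then has separation below $t$ from $f_0$, and so differs from it on mass at most $\omega_{L'}(t)$. Adding the three terms of size at most $1/n$ proves the claim. ∎

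### B.3. Proof for Theorem 3

Put $z=\partial f$ and $z^*=\partial f^*$. Then $R(f)=\mathbb E_\mu[\frac h2|z|-\langle m(X),z\rangle]$. Exchanging the two points preserves $\bar\mu$ and changes the signs of $z$ and $r$. Therefore
$$2R(f)=\mathbb E_{\bar\mu}\big[h|z|-\langle s,z\rangle\big],\qquad s=m(x)-m(x')+r\,\big(m(x)+m(x')\big).$$
Let $i=f^*(x)$, $j=f^*(x')$ and $s_0=T_i(x)-T_j(x)$. Then
$$s-s_0=T_j(x)-T_j(x')+r\,\big(m(x)+m(x')\big).$$
The largest and smallest coordinates of this vector differ by at most $\zeta$. Since the coordinates of $z-z^*$ sum to zero, $|\langle s-s_0,z-z^*\rangle|\le\zeta|z-z^*|$. Lemma 1 and the bound $|z-z^*|\le2$ now give
$$2\big(R(f)-R(f^*)\big)\ge\mathbb E_{\bar\mu}\big[(h-\zeta)|z-z^*|\big]\ge\tfrac h2\,\mathbb E_{\bar\mu}|z-z^*|-2\,\mathbb E_{\bar\mu}\big(\zeta-\tfrac h2\big)_+ .$$
The last two integrands are symmetric, so we may replace $\bar\mu$ by $\mu$. This proves (4).

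Next let $g=f-f^*$. If $f^*(x)=i\ne f^*(x^\circ)$, then
$$|g(x)-g(x^\circ)|\ge|g_i(x)-g_i(x^\circ)|=1-f_i(x)+f_i(x^\circ)\ge\ell(f(x),i).$$
For every $x$, the event $f^*(X^\circ)\ne f^*(x)$ has probability at least $\pi_0$. Thus
$$\pi_0\,\mathrm{err}(f)\le\mathbb E|g(X)-g(X^\circ)|.\tag{8}$$
Applying (3) to each coordinate bounds the right side by $N\,\mathrm{dis}(f)$. This proves (5). ∎

### B.4. Proof for Theorem 4

We use the Vapnik–Chervonenkis relative deviation bound [1, Theorem 5.1]. For a family of events with shatter function $S$, with probability at least $1-1/n$, every event $A$ in the family satisfies
$$|\mathbb P_n(A)-\mathbb P(A)|\le C\big(\sqrt{\mathbb P(A)\kappa}+\kappa\big),\qquad \kappa=\frac{\log S(2n)+\log(8n)}n.$$

Let $U_f=\ell_{\rm LP}(f)-\ell_{\rm LP}(f^*)$. Its values lie in a fixed subset of $[-3,3]$ with at most 15 elements. It vanishes when $\partial f=\partial f^*$, and otherwise $|\partial f-\partial f^*|\ge1$. Hence $\mathbb P(U_f\ne0)\le\mathrm{dis}(f)$.

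Apply the deviation bound to the events $\{U_f=a\}$ with $a\ne0$. By Natarajan's lemma [24], $\mathcal F$ has at most $(4nK^2)^V$ restrictions to $4n$ points. Thus $\kappa\le Ch^2\nu$.

The empirical mean of $U_{\hat f}$ is at most zero. Together with (4), this gives
$$\tfrac h4\,\mathrm{dis}(\hat f)-h\delta\le C\Big(h\sqrt{\nu\,\mathrm{dis}(\hat f)}+h^2\nu\Big).$$
Solving gives $\mathrm{dis}(\hat f)\le C(\delta+\nu)$. The error bound follows from (5). ∎

### B.5. Proof for Theorem 5

**Part (a).** We use the rotation arguments of [16, 25]. Let $X_t=X\cos t+Z\sin t$ and $\sigma=\pi/(2N)$. Each pair $(X_{k\sigma},X_{(k+1)\sigma})$ has the law of $(X,X')$, and $X_{N\sigma}=Z$ is independent of $X$. The triangle inequality gives (3). The pair $(X,X')$ is exchangeable, so $r=0$.

The derivative $\dot X_t$ is a standard Gaussian independent of $X_t$. For locally Lipschitz $a$ and $p<\infty$,
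$$\|a(X')-a(X)\|_p\le\int_0^\sigma\|\langle\nabla a(X_t),\dot X_t\rangle\|_p\,dt\le\sigma\sqrt p\,\|\nabla a\|_p .$$
So $\|\zeta\|_p\le\sigma\sqrt p\,L$. Since $(y-\frac12)_+\le(2y)^p$ for $y\ge0$,
$$\delta\le\Big(\frac{\pi\sqrt p\,L}{hN}\Big)^p.\tag{9}$$

We may assume $\nu\le1$. Choose $N=\max\{1,\lceil\pi\sqrt p\,(L/h)\nu^{-1/p}\rceil\}$, so that $\delta\le\nu$. Theorem 4 gives
$$\mathrm{err}(\hat f)\le\frac C{\pi_0}\Big(\nu+\sqrt p\,\frac Lh\,\nu^{1-1/p}\Big).$$
This proves the claim for $p\le p_1:=\max\{1,\log(1/\nu)\}$, because $p_1=O(\log n)$. For larger $p$, including $\infty$, the noise is also $(p_1,L)$-smooth. Apply the bound at $p_1$, and use $\nu^{1-1/p_1}\le e\nu\le e\nu^{1-1/p}$.

**Part (b).** Put $\nu_0=V/(nh^2)$. Let $J$ be the least positive integer with $VJ2^{-J}\le\varrho/64$, and put $a=V2^{-J}$. By minimality,
$$a\ge\frac{\varrho}{128J},\qquad J=O\big(\log(2V/\varrho)\big).$$
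Since $\varrho\ge\nu_0\ge V/n$, we have $J\le d$.

Among the orthants of the first $J$ coordinates, choose $O_1,\dots,O_V$ inside $\{x_1>0,x_2>0\}$. Set
$$s=\frac{\nu_0}{16aJ},\qquad b_k(x)=\mathbb 1\{x\in O_k\}\min\Big\{1,\ \min_{j\le J}\frac{|x_j|}s\Big\}.$$
Each $b_k$ is $(1/s)$-Lipschitz. The part of $O_k$ where $b_k<1$ has mass at most $2^{-J}Js$.

For $\xi\in\{0,1\}^V$, let $f_\xi$ equal $1$ on $\{x_1<0\}$, equal $\xi_k$ on $O_k$, and equal $0$ elsewhere. These classifiers form a class of VC dimension $V$, and each has $\pi_0\ge1/4$. Give $f_\xi$ the noise
$$\beta=\tfrac14+h\sum_k(1-\xi_k)b_k,\qquad\alpha=\beta+h.$$
The gradient of $\beta$ has norm at most $h/s$, and it vanishes outside a set of mass at most $aJs=\nu_0/16$. Hence
$$\sum_{i,j}\|\nabla T_{ij}\|_p\le\frac{4h}s\,\nu_0^{1/p}=64\,haJ\,\nu_0^{1/p-1}\le L.$$

On $O_k$, the posterior is $\frac14+h$ if $\xi_k=1$ and $\frac14+hb_k$ if $\xi_k=0$. Flipping $\xi_k$ therefore changes the sample law by KL divergence at most
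$$n\cdot\tfrac{16}3h^2\cdot2^{-J}Js=\tfrac13 .$$
For uniform $\xi$, any learner thus has expected error at least $2^{-J}/4$ on each $O_k$. The sum over $k$ is $a/4\ge\varrho/(512J)$. ∎

### B.6. Proof for Theorem 6

Formula (2) also defines $R(f)$ for $\mathbb R^K$-valued $f$. Under (6), $X$ and $X'$ have the same law, so
$$|R(f)-R(f')|\le3\,\mathbb E\|f-f'\|_1.$$
Let $\Pi$ replace negative coordinates by zero and then normalize, returning the uniform vector if nothing remains. This gives an $\ell_1$-nearest point of the simplex. Hence
$$\bar R(f)=R(f)+3\,\mathbb E\|f-\Pi f\|_1$$
is convex. It satisfies $\bar R(f)\ge R(\Pi f)$ and $\bar R(f^*_{\le k})\le R(f^*)+6\tau$.

Parametrize polynomials of degree at most $k$ by their $KM$ orthonormal Hermite coefficients. The coefficient vector of $f^*_{\le k}$ lies in the unit ball. A stochastic subgradient of $\bar R$ computed from one example has expected squared norm at most $CKM$.

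Projected stochastic subgradient descent on the unit ball, with averaging, therefore returns $\bar f$ with expected suboptimality at most $C\sqrt{KM/n}$ [13]. It follows that
$$\mathbb E\,R(\Pi\bar f)-R(f^*)\le6\tau+C\sqrt{KM/n}.$$
Apply (5) to $\Pi\bar f$, and bound $\delta$ by (9) with $p=2$. ∎

### B.7. Proof for Theorem 7

Let $\varphi$ be the standard normal density, and write $U_\rho a(x)=\mathbb E\,a(\rho x+\sqrt{1-\rho^2}Z)$.

**Part (a): one call of Algorithm 1.** The distributional gradient of $m$ has two parts. One is a function of norm at most $L$. The other is $(\alpha-\beta)v$ times surface measure on $v^\perp$. Smoothing gives
$$G(x):=\rho^{-1}\nabla U_\rho m(x)=a(x)v+e(x),$$
where
$$\|e(x)\|\le L,\qquad a(x)\ge\frac h\sigma\,\varphi\Big(\frac{\rho\,v\cdot x}\sigma\Big)>0.$$
On the slab $|v\cdot x|\le\sigma$, which has mass at least $\sigma/2$, we have $a(x)\ge120L$.

Let $m_j$ be the Hermite part of $m$ of degree $j$. Orthogonality gives
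$$\mathbb E_X\|\hat G-G\|^2=\sum_{j\le k}j\rho^{2j-2}\|\hat m_j-m_j\|_2^2+\sum_{j>k}j\rho^{2j-2}\|m_j\|_2^2 .$$
The first sum has expectation at most $kM/n$. The second is at most $C\sigma^{-2}e^{-\sigma^2k/2}$. Also $\sigma L^2\ge h^2/500$. By the choice of $k$ and Markov's inequality, $n=CkM/(h^2\eta)$ examples make the total at most $\sigma L^2/1000$ with probability $1-\eta$.

On that event, the exceptional set $\{\|\hat G-G\|>L\}$ has mass at most $\sigma/1000$. Outside it, $\|\hat G-av\|\le2L$. So every non-exceptional point of the slab is kept. Every non-exceptional kept point satisfies
$$\Big\|\frac{\hat G}{\|\hat G\|}-v\Big\|\le\frac{2\cdot2L}{100L}=0.04 .$$
A point is kept with probability at least $0.499\sigma$, and a kept point is exceptional with probability at most $0.0021$. The conditional mean of $\hat G/\|\hat G\|$ is thus within $0.045$ of $v$. By Chebyshev's inequality, averaging $C/\eta$ kept points gives an output within $0.05$ of $v$, except with a further probability $\eta$.

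**Part (a): localization.** Suppose a unit vector $u$ makes an acute angle $\theta$ with $v$, where $\tan\theta\le s\le1$. The first call provides this for $s=1$.

Keep each example with probability $\exp(-(s^{-2}-1)(u\cdot x)^2/2)$. The acceptance rate is $s$. An accepted feature has the form $A\xi$, where $\xi$ is standard Gaussian and $A=I-(1-s)uu^\top$.

In the variable $\xi$, the noise is still $L$-Lipschitz and satisfies (1). The normal becomes $v'=Av/\|Av\|$, and $u\cdot v'\ge1/\sqrt2$. Algorithm 1 returns $y=v'+tu+y_\perp$, with $y_\perp\perp u$ and $t^2+\|y_\perp\|^2\le0.05^2$.

The vector $A^{-1}v'$ is a positive multiple of $v$, of length at least $1/(\sqrt2s)$. So the component of $A^{-1}y$ along $v$ is at least $0.65/s$. Its component orthogonal to $v$ has length at most
$$\frac{|t|}s\sin\theta+\|y_\perp\|\le0.071 .$$
The direction of $A^{-1}y$ therefore satisfies the hypothesis with $s/2$ in place of $s$.

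After $O(\log(2/\epsilon))$ rounds, the angle, and hence the error, is at most $\epsilon$. Take $\eta=c/\log(2/\epsilon)$. A round costs $d^{O(k)}/(s\eta)$, and summing over rounds proves (a).

**Part (b): hiding a jump.** We construct $a:\mathbb R\to\mathbb R$, bounded by $C$ and $C\sqrt k$-Lipschitz, such that $\psi=\mathbb 1\{t>0\}-a$ is orthogonal under $\varphi$ to all polynomials of degree below $k$.

Fix an even Schwartz function $\kappa$ whose Fourier transform equals $1$ on $[-1,1]$. For $W\ge1$, let $a_0$ be the convolution of $\mathbb 1\{t>0\}$ with $W\kappa(Wt)$. It is bounded by $C$ and is $CW$-Lipschitz.

The function $\psi_0=\mathbb 1\{t>0\}-a_0$ is integrable. Its Fourier transform, $(1-\hat\kappa(\xi/W))/(i\xi)$, is bounded by $C$ and vanishes for $|\xi|\le W$. For the normalized Hermite polynomial $H_j$, the Fourier transform of $H_j\varphi$ has modulus
$$\frac{|\xi|^je^{-\xi^2/2}}{\sqrt{j!}}\le2^{j/2}e^{-\xi^2/4}.$$
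Plancherel's identity gives $|\mathbb E\,\psi_0H_j|\le C2^{j/2}e^{-W^2/4}$. Take $W=C'\sqrt k$ with $C'$ large. Then the projection of $\psi_0$ onto degrees below $k$ has norm at most $6^{-k}$.

To remove this projection, let $\mathcal B$ be the set of projections of $1$-Lipschitz functions bounded by $1$. It is convex, and it is compact by Arzelà–Ascoli. For a polynomial $q$ of degree below $k$, the function $U_{1/2}\operatorname{sign}(U_{1/2}q)$ is bounded by $1$ and is $1$-Lipschitz. Its inner product with $q$ is
$$\|U_{1/2}q\|_1\ge3^{-k}\|U_{1/2}q\|_2\ge6^{-k}\|q\|_2 .$$
The first inequality uses Hölder's inequality and the hypercontractive bound $\|P\|_4\le3^{k/2}\|P\|_2$ for degree at most $k$ [6]. By separation, $\mathcal B$ contains the ball of radius $6^{-k}$. Choose a bounded $1$-Lipschitz function $a_1$ from this family with the same projection as $\psi_0$, and set $a=a_0+a_1$.

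**Part (b): the query bound.** This step follows the hidden-direction method of [7, 8]. For a unit vector $v$, take
$$\beta=\tfrac12-h\,a(v\cdot x),\qquad \alpha=\beta+h.$$
For small enough $c$, these are $L$-Lipschitz probabilities and $2h\|\psi\|_\infty\le1$. The posterior is $\frac12+h\psi_v$, where $\psi_v(x)=\psi(v\cdot x)$.

Let $v,v'$ be independent and uniform on the sphere. The Hermite expansion gives $|\langle\psi_v,\psi_{v'}\rangle|\le\|\psi\|_2^2\,|v\cdot v'|^k$. Also
$$\mathbb E(v\cdot v')^{2k}\le\frac{(2k-1)!!}{d^k}\le(k/d)^k.$$
The operator $\mathbb E_v[\psi_v\otimes\psi_v]$ therefore has Hilbert–Schmidt norm at most $\|\psi\|_2^2(k/d)^{k/2}$.

The expectation of a query $\phi$ differs from its value under fair random labels by $h\langle\phi(\cdot,1)-\phi(\cdot,0),\psi_v\rangle$. By the operator bound, the mean square of this difference over $v$ is at most $(k/d)^{k/2}$.

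Suppose $Q/\tau^2<\frac1{10}(d/k)^{k/2}$, and answer every query as if the labels were fair coins. By Markov's inequality and a union bound, all answers are valid with probability at least $0.9$. The output of this run is independent of $v$, and its errors against $v$ and $-v$ sum to $1$. So its error is at least $1/2$ with probability at least $1/2$. The algorithm thus fails against a valid oracle with probability at least $0.4>1/3$, a contradiction. ∎

## C. Proof for Corollary 1

**Drift.** The Gaussian kernel is symmetric, so
$$r(x,x')=\frac{q(x)-q(x')}{q(x)+q(x')}.$$
Using $(a-b)^2/(2(a+b))\le(\sqrt a-\sqrt b)^2$, we get
$$\mathbb E\,r^2\le\mathbb E_Z\int\big(\sqrt{q(x+\sigma Z)}-\sqrt{q(x)}\big)^2dx\le\sigma^2\int\|\nabla\sqrt q\|^2\le\frac{\sigma^2I}4 .$$
Also $\max_i\|T_i(X)-T_i(X')\|_1\le KL\sigma\|Z\|$. Thus $\|\zeta\|_2\le\sigma B$ and $\delta\le(2\sigma B/h)^2=\nu$. Theorem 4 gives $\mathrm{dis}(\hat f)\le C\nu$ with probability at least $1-1/n$.

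**Expansion.** For $g:\mathbb R^d\to[-1,1]$, put
$$G(x)=\mathbb E\,g(x+\sigma Z),\qquad b(x)=\mathbb E|g(x+\sigma Z)-g(x)|.$$
For a unit vector $u$,
$$u\cdot\nabla G(x)=\sigma^{-1}\,\mathbb E\big[(g(x+\sigma Z)-g(x))\,u\cdot Z\big].$$
Splitting at $|u\cdot Z|=t$ gives $\|\nabla G(x)\|\le(t\,b(x)+2e^{-t^2/2})/\sigma$. Since $|g-G|\le b$, the Cheeger inequality yields
$$\mathbb E|g(X)-g(X^\circ)|\le2\,\mathbb Eb+\frac{2C_X}\sigma\big(t\,\mathbb Eb+2e^{-t^2/2}\big).$$
Apply this to each coordinate of $\hat f-f^*$, with $t=\sqrt{2\log(nK)}$. By (8),
$$\pi_0\,\mathrm{err}(\hat f)\le2\Big(1+\frac{C_Xt}\sigma\Big)\mathrm{dis}(\hat f)+\frac{2C_X}{\sigma n}.$$
Substituting $\mathrm{dis}(\hat f)\le C\nu$, $1/n\le\nu$ and the value of $\sigma$ completes the proof. ∎
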